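# Instance-optimality in optimal value estimation: Telling easy problems from hard ones is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instance-dependent analyses of reinforcement learning seek a formula for the statistical difficulty of each problem, and a practical algorithm that attains it. We show that, under standard complexity assumptions, neither exists for estimating the optimal $Q$-function of a tabular Markov decision process from synchronous samples. Let $H$ be the effective horizon. The one-step standard deviation determines the local minimax risk up to a factor $O(H)$. We prove that improving this factor to $H^{1-\varepsilon}$ is PSPACE-complete under randomized reductions, even with two actions. Hence no formula built from a bounded number of maxima, minima and expectations captures the risk, unless the counting hierarchy equals PSPACE. We also prove that a polynomial-time instance-optimal estimator exists if and only if BPP = PSPACE, even if it may lose a factor $H^{1-\varepsilon}$. Unconditionally, the construction refutes a conjecture of Khamaru, Xia, Wainwright and Jordan, for every estimator and by essentially the largest possible factor.

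## 1 Introduction

The worst-case cost of solving a tabular Markov decision process (MDP) from samples is well understood [AMK13, Wai19]. Many MDPs are much easier than the worst one, and a substantial literature tries to say how much easier. The hoped-for answer is an explicit functional of the instance, a local lower bound in terms of that functional, and an efficient algorithm that matches the bound.

For policy evaluation this program has succeeded [PW21, KPR+21]. Khamaru, Xia, Wainwright and Jordan [KXWJ21] extended it to the optimal $Q$-function. They proved a local lower bound in terms of a variance functional, and matched it using variance-reduced $Q$-learning under a gap or Lipschitz condition. They conjectured that these conditions can be removed. Subsequent work established the efficiency of averaged $Q$-learning under a Lipschitz condition [LYL+23], and gave upper bounds through localized Gaussian complexities [MKW+22]. The obstacle to a general theory is the presence of nearly tied actions, which also complicates inference for optimal values [LvdL16, LLA+26].

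We show that this obstacle cannot be overcome by a better functional or a better algorithm. The result concerns fully observed MDPs given as explicit tables, for which planning takes polynomial time. By comparison, the classical PSPACE-hardness of planning relies on partial observability [PT87], and the computational-statistical gaps of [KLLM22, GMR24] rely on very large state spaces. The result also contrasts with settings in which a convex program determines the minimax risk of a functional [DL91, JN09, PWu19].

### 1.1 Some background

An MDP $\mathcal P=(P,r,\gamma)$ has $D$ state-action pairs. The pair $z$ has a next-state law $P_z$ and a reward $r(z)\in[-1,1]$. We take $\gamma\in[\frac12,1)$ and write $H=1/(1-\gamma)$. The optimal $Q$-function $\theta^\star=\theta^\star(\mathcal P)$ solves
$$\theta^\star(z)=r(z)+\gamma P_zV^\star,\qquad V^\star(s)=\max_a\theta^\star(s,a).$$
We observe $N$ independent draws from each $P_z$, and the rewards are known. This is the model of [KXWJ21] with noiseless rewards.

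Let $\sigma_z^2$ be the variance of $V^\star$ under $P_z$. For a policy $\pi$, let $P^\pi$ be the induced transition matrix on pairs, and put $U^\pi=(I-\gamma P^\pi)^{-1}$. Define
$$\sigma(\mathcal P)=\max_z\sigma_z,\qquad \nu(\mathcal P)=\max_{\pi\text{ optimal}}\ \max_z\ \gamma\Big(\sum_{z'}(U^\pi_{zz'})^2\sigma_{z'}^2\Big)^{1/2}.$$
The lower bound of [KXWJ21] is of order $\nu/\sqrt N$. Under their side conditions, their upper bound is
$$\|\widehat\theta-\theta^\star\|_\infty\lesssim \frac{\nu(\mathcal P)}{\sqrt N}+\frac{H\|\theta^\star\|_{\rm span}}{N}\tag{1}$$
with high probability, up to logarithmic factors. The conjecture is that this guarantee extends to all MDPs once $N\gtrsim H^3$.

### 1.2 Contributions of this paper

**Computing the difficulty:** Theorem 1 constructs MDPs with $\nu\asymp1$ whose local minimax risk is either $O(1/\sqrt N)$ or at least $H^{1-\varepsilon}/\sqrt N$. Deciding which is PSPACE-complete. Corollary 1 refutes the conjecture, and Corollary 2 rules out any explicit replacement for $\nu$.

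**Attaining it:** Theorem 2 shows that efficient instance-optimal estimation is equivalent to BPP = PSPACE. This is a worst-case condition, unlike the planted-problem or cryptographic assumptions behind gaps such as [BR13, GMR24].

**Origins of the techniques:** It is classical that two-point lower bounds can be loose for nonsmooth functionals [LNS99, CL11]. Our reduction starts from IP = PSPACE [LFKN92, Sha92]. Its comparison of snapshots of a protocol is modeled on the quantum "close images" problem [KW00, RW05], and its amplification step is from [SV03]. Turning noise into erasures follows ideas from wiretap coding and oblivious transfer [Wyn75, CK88]. Our masking adapts private circuits [ISW03], analyzed by reducing noise to random probing [DDF14]. The polynomial-space algorithm is multiplicative weights, used as in [JJUW11, GSP+20].

The main new difficulty is that a local neighborhood imposes no combinatorial constraints on the unknown instance. All the structure must be carried by the Bellman equation. In the easy case, the value must remain estimable even at instances that encode nothing.

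**Notation:** We write $\|f\|_{\rm span}=\max f-\min f$. The Hellinger distance is $h(p,q)=\|\sqrt p-\sqrt q\|_2$, so that $\mathrm{TV}\le h$ and $h^2\le\mathrm{KL}\le\chi^2$. The letter $C$ denotes universal constants that may differ between occurrences. Inputs to algorithms are rational, and "polynomial" means polynomial in the input length, $H$ and $N$.

## 2 Main results

Section 2.1 concerns the local minimax risk itself, and Section 2.2 concerns estimators that attain it.

### 2.1 Instance-dependent difficulty

For $\kappa\ge1$, let $\mathcal B_\kappa(\mathcal P)$ consist of the MDPs $(P',r,\gamma)$ with $h(P'_z,P_z)\le\kappa/\sqrt N$ for every $z$. The normalized local minimax risk is
$$\mathfrak R_N(\mathcal P;\kappa)=\sqrt N\,\inf_{\widehat\theta}\ \sup_{\mathcal P'\in\mathcal B_\kappa(\mathcal P)}\mathbb E_{\mathcal P'}\|\widehat\theta-\theta^\star(\mathcal P')\|_\infty .$$
For $\kappa=1$, each row may move by an amount that its own samples cannot reliably detect. This neighborhood contains the transition alternative used in the lower bound of [KXWJ21].

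#### 2.1.1 The range of possible behaviors

**Proposition 1.** *If $N\sigma(\mathcal P)^2\ge\|V^\star\|_{\rm span}^2>0$, then*
$$\sigma(\mathcal P)/32\le\mathfrak R_N(\mathcal P;\kappa)\le3\kappa^2H\,\sigma(\mathcal P).$$

The elementary proof is in Appendix A. Our first theorem shows that the two ends of this range are hard to tell apart. A *cube* of MDPs is a family $\{\mathcal P_x:x\in[-1,1]^d\}$ with common rewards and discount factor, whose transition probabilities are affine in $x$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are constants $\eta,C_\varepsilon>0$ such that the following holds for every language $\mathsf L\in\mathrm{PSPACE}$. Each string $w$ determines, in polynomial time, an integer $H$ with $|w|\le H\le\mathrm{poly}(|w|)$. Given $w$ and any $N\ge H^3$, a randomized polynomial-time algorithm outputs a cube of two-action MDPs with horizon $H$ and $d\le D\le H^{C_\varepsilon}$. The cube satisfies $\sigma(\mathcal P_0)=\frac12$ and*
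$$\mathcal P_x\in\mathcal B_1(\mathcal P_0),\qquad \tfrac14\le\nu(\mathcal P_x)\le1,\qquad\|\theta^\star(\mathcal P_x)\|_{\rm span}\le2\quad\text{for all }x.\tag{2}$$
*With probability at least $1-2^{-|w|}$:*

*(a) If $w\notin\mathsf L$, then $\mathfrak R_N(\mathcal P_0;\kappa)\le10\kappa$ for all $1\le\kappa\le H^\eta$.*

*(b) If $w\in\mathsf L$, then for every estimator there is an $x\in\{\pm1\}^d$ with*
$$\mathbb P_{\mathcal P_x}\Big(\sqrt N\|\widehat\theta-\theta^\star(\mathcal P_x)\|_\infty\ge3H^{1-\varepsilon}\Big)\ge\tfrac25 .$$
*In particular, $\mathfrak R_N(\mathcal P_0;1)\ge H^{1-\varepsilon}$.*

The proof occupies Section 3. Conversely, the risk can be computed to within $1/N$ in polynomial space (Lemma 6). Distinguishing $\mathfrak R_N(\mathcal P;1)\le10$ from $\mathfrak R_N(\mathcal P;1)\ge H^{1-\varepsilon}$ is therefore PSPACE-complete under randomized reductions. The gap persists for every polylogarithmic radius $\kappa$.

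#### 2.1.2 Consequences for instance-dependent functionals

Taking $\mathsf L$ to contain all strings gives an unconditional statement.

**Corollary 1.** *For every $\varepsilon\in(0,1)$, there are arbitrarily large $H$ with the following property. For every $N\ge H^3$ and every estimator, some two-action MDP with $D\le H^{C_\varepsilon}$, $\nu\le1$ and $\|\theta^\star\|_{\rm span}\le2$ forces an error of at least $H^{1-\varepsilon}/\sqrt N$ with probability at least $2/5$.*

Thus (1) fails by a factor $H^{1-\varepsilon}$, up to logarithms, at every polynomial sample size above $H^3$. Since $\nu\ge\sigma/2$, Proposition 1 shows that the exponent cannot exceed one.

One might still hope to replace $\nu$. Call a functional $\Psi(\mathcal P,N)\ge0$ *explicit* if $1+\Psi$ can be approximated within a factor of two in polynomial time with an oracle from the counting hierarchy CH. This allows any fixed number of nested maxima, minima and sums over exponentially large sets. Examples are $\nu$, Gaussian widths of sets of policies, and Bayes risks under efficiently samplable priors. The equality CH = PSPACE would collapse the counting hierarchy.

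For a constant $c\ge1$, write $\kappa_c=\log^c(DHN)$.

**Corollary 2.** *Suppose there are constants $\varepsilon\in(0,1)$ and $c\ge1$, an explicit functional $\Psi$, and an estimator of arbitrary running time such that, for all two-action MDPs and all $N\ge(DH)^c$,*
$$\mathbb P_{\mathcal P}\Big(\sqrt N\|\widehat\theta-\theta^\star\|_\infty\le\kappa_cH^{1-\varepsilon}(1+\Psi)\Big)\ge\tfrac23
\quad\text{and}\quad\Psi\le\kappa_c\big(1+\mathfrak R_N(\mathcal P;\kappa_c)\big).$$
*Then* CH = PSPACE.

*Proof.* Apply Theorem 1 with $\varepsilon/2$, taking $N$ to be a large fixed power of $H$. Then $\kappa_c$ is polylogarithmic in $H$. Let $\Psi_{\max}=\max_{x\in\{\pm1\}^d}\Psi(\mathcal P_x,N)$, which is again explicit.

If $w\notin\mathsf L$, then $\mathcal B_{\kappa_c}(\mathcal P_x)\subset\mathcal B_{\kappa_c+1}(\mathcal P_0)$ gives $\Psi_{\max}\le21\kappa_c^2$ for long $w$. If $w\in\mathsf L$, part (b) gives $1+\Psi_{\max}\ge H^{\varepsilon/2}/\kappa_c$. Hence $\mathsf L\in\mathrm{BPP}^{\rm CH}=\mathrm{CH}$. ∎

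### 2.2 Instance-optimal algorithms

An algorithm might attain the local risk without computing it. To treat this possibility, we even give the estimator the center $\mathcal P$, along with data from an unknown $\mathcal P'\in\mathcal B_1(\mathcal P)$. Ordinary algorithms simply ignore the center. Write
$$\mathfrak R_N(\widehat\theta,\mathcal P)=\sqrt N\sup_{\mathcal P'\in\mathcal B_1(\mathcal P)}\mathbb E_{\mathcal P'}\|\widehat\theta-\theta^\star(\mathcal P')\|_\infty .$$

**Theorem 2.** *The following are equivalent.*

*(i) For some $\varepsilon\in(0,1)$ and $c\ge1$, a randomized polynomial-time estimator satisfies*
$$\mathfrak R_N(\widehat\theta,\mathcal P)\le\kappa_cH^{1-\varepsilon}\big(1+\mathfrak R_N(\mathcal P;\kappa_c)\big)$$
*for all two-action MDPs and all $N\ge(DH)^c$.*

*(ii) A randomized polynomial-time estimator satisfies $\mathfrak R_N(\widehat\theta,\mathcal P)\le\mathfrak R_N(\mathcal P;1)+1/N$ for all MDPs and all $N$.*

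*(iii)* BPP = PSPACE.

Section 4 contains the proof.

## 3 Proof of Theorem 1

We turn a PSPACE computation into a composite testing problem, the testing problem into a smooth function on a box, and that function into the value of an MDP.

Bits are identified with signs through $b\mapsto(-1)^b$. Put $\delta=1/(4\lceil\sqrt N\rceil)$. To *observe* a vector $\xi$ means to draw independent counts $Y_i\sim\mathrm{Bin}(N,\frac12+\delta\xi_i)$. If $\|\xi'\|_\infty\le1$, the $\chi^2$-divergence between single trials under $\xi_i$ and $\xi_i'$ is at most $(\xi_i-\xi'_i)^2/(3N)$. Pinsker's inequality gives
$$\mathrm{TV}\big(\mathrm{law}(Y\mid\xi),\mathrm{law}(Y\mid\xi')\big)\le\tfrac12\|\xi-\xi'\|_2 .\tag{3}$$

### 3.1 From a computation to a testing problem

A *labeled circuit of size $m$* is a NAND circuit with at most $m$ wires, counting inputs and gates. Its inputs are a label bit $b$, a vector $\xi$ of visible bits, and some hidden bits. Let $\mathcal X_b$ be the set of $\xi$ that the circuit accepts with label $b$ for some hidden bits. With $Y$ an observation of $\xi$, the circuit is called:

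- *decodable* if some function of $Y$ equals $b$ with probability at least $0.9$, for each $b$ and each $\xi\in\mathcal X_b$;
- *$n$-confusable* if there are priors $\mu_b$ on $\mathcal X_b$ such that, for every set $S$ of at most $n/2$ positions, the laws of $(Y,\xi_S)$ under $\mu_0$ and $\mu_1$ are within $2^{-n/2}$ in total variation.

**Lemma 1.** *Let $\mathsf L\in\mathrm{PSPACE}$, and let $N$ exceed a universal constant. From $(w,N)$ one can construct a labeled circuit of size $m$ in randomized polynomial time. With probability at least $1-3\cdot2^{-n}$, it is decodable if $w\notin\mathsf L$ and $n$-confusable if $w\in\mathsf L$. Here $|w|+2\le n\le\mathrm{poly}(|w|)$ and $n\le m\le\mathrm{poly}(n)$. Neither depends on $N$, and $n$ can be taken above any prescribed constant.*

The proof uses a code that converts noise into erasures. Let $\mathrm{Er}_p(y)$ equal $y$ with probability $p$, and $\perp$ otherwise.

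**Lemma 2.** *Let $1/\mathrm{poly}(n)\le\zeta\le p\le\frac12$, and let $n$ and $N$ be sufficiently large. There is a length $L\le\mathrm{poly}(n)$, independent of $N$, and an efficiently samplable system of affine equations defining disjoint sets $\mathcal C_y\subset\mathbb F_2^L$ for $y\in\{0,1\}^{2n}$. With probability at least $1-3\cdot2^{-n}$, these sets are nonempty and:*

*(a) There is a map $\mathrm{Dec}$ such that, for all $y$ and all $\xi\in\mathcal C_y$, the law of $\mathrm{Dec}(Y)$ is within $\zeta$ of that of $\mathrm{Er}_p(y)$.*

*(b) There is a Markov kernel $\mathrm{Sim}$ such that, for all $y$ and for $\xi$ uniform on $\mathcal C_y$, the law of $Y$ is within $\zeta$ of that of $\mathrm{Sim}(\mathrm{Er}_p(y))$.*

Distances here are in total variation. Appendix B.1 gives the proof.

*Proof of Lemma 1.* Every PSPACE language has a public-coin interactive proof with perfect completeness [Sha92]. After padding with dummy bits, this gives an even $n$ and a polynomial-time predicate $W:\{0,1\}^{2n}\to\{0,1\}$ with the following property. Extend $W$ to shorter strings of even length by
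$$W(y)=\max_{a\in\{0,1\}}\tfrac12\big(W(ya0)+W(ya1)\big).$$
Then $W(\emptyset)=1$ if $w\in\mathsf L$, and $W(\emptyset)\le\frac12$ otherwise.

A *table* consists of $M=2n+2$ strings $y_{i,0},y_{i,1}\in\{0,1\}^{2i}$, for $0\le i\le n$. It is *linked at $i$* if, for some $y$ and $a$,
$$y_{i,0}=y_{i,1}=y\quad\text{and}\quad\{y_{i+1,0},y_{i+1,1}\}=\{ya0,ya1\}.$$
It has *type 0* if it is linked at every even $i<n$ and $W(y_{n,0})=W(y_{n,1})=1$. It has *type 1* if it is linked at every odd $i$. Set
$$p=\frac1{160nM^3},\qquad R=\frac{80nM}p,\qquad\zeta=\frac1{20nRM}.$$
The visible input consists of $n$ groups of $R$ tables, with each string padded to length $2n$ and encoded by Lemma 2. The hidden input is $(b_1,\dots,b_n)$. The circuit checks that all words are codewords, that every table in group $j$ has type $b_j$, and that $\sum_jb_j=b$ modulo two.

*The case $w\notin\mathsf L$.* Let $W_i=\frac12(W(y_{i,0})+W(y_{i,1}))$. A link at $i$ implies $W_i\ge W_{i+1}$. Hence $\sum_i(-1)^iW_i$ is at least $1$ for type 0, and at most $W(\emptyset)\le\frac12$ for type 1.

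Under ideal erasures, sum $(-1)^iW(y)/(2pR)$ over the revealed strings of a group, where $i$ is the level of $y$. This is unbiased for the group's average alternating sum, and has variance at most $M/(4pR)$. Thresholding at $\frac34$ recovers the type except with probability $4M/(pR)=1/(20n)$. Replacing ideal erasures by $\mathrm{Dec}$ costs at most $nRM\zeta=1/20$ in total. The circuit is therefore decodable.

*The case $w\in\mathsf L$.* Fix a winning strategy, and let $\lambda_i$ be the law of the history after $i$ rounds. To draw a table of either type, fill each required link with $y\sim\lambda_i$, the strategy's move, and the two continuations in random order. For type 0, fill the last level from $\lambda_n$.

Under both types, each entry at level $i$ has law $\lambda_i$. Erased tables thus have the same law unless two entries are revealed. Draw tables independently and codewords uniformly. By Lemma 2(b), the observations of a group under its two types are within
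$$RM^2p^2/2+2RM\zeta\le\tfrac12 .$$

Finally, choose $(b_j)$ uniformly subject to having parity $b$. Let $\mathcal E_{j,0},\mathcal E_{j,1}$ be the two laws of the part of $(Y,\xi_S)$ in group $j$. The laws of $(Y,\xi_S)$ under the two labels differ by $2^{1-n}\bigotimes_j(\mathcal E_{j,0}-\mathcal E_{j,1})$. Their distance is therefore $\prod_j\mathrm{TV}(\mathcal E_{j,0},\mathcal E_{j,1})$. At least $n/2$ groups avoid $S$, so this product is at most $2^{-n/2}$. ∎

### 3.2 From a testing problem to a smooth function

Fix any labeled circuit of size $m$. For an integer $k$, put
$$H=m^k,\qquad t=6k+2,\qquad\rho=m^{-3},\qquad B=8m^4 .$$
Let $K$ be the power of two in $[H^3,2H^3)$, and let $N\ge H^3$. Exponents written $C$ never depend on $k$. We take $k$ large in terms of $\varepsilon$ and these exponents, and then $m$ large in terms of $k$. Factors depending only on $k$ are thus at most $m$.

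**Masking:** Take $K$ copies of the circuit, called *blocks*, indexed by the vertices of a hypercube. Write equations over $\mathbb F_2$ stating that each gate is correct, each output is one, and adjacent blocks have equal labels. Assign each edge equation to one of its endpoints.

Replace every non-visible wire, including the label, by a sum of $t$ *shares*. Each equation becomes $\sum_{l=1}^J\mathsf m_l=0$, where $J$ is bounded in terms of $k$. Each monomial $\mathsf m_l$ involves at most two shares or visible bits.

For each equation, introduce auxiliary bits $f_{ll'}=f_{l'l}$ for $l\ne l'$, and $c_{l,l'}$ for $l,l'\le J$. With $f_{ll}=c_{l,0}=0$, impose the *tests*
$$c_{l,l'}=c_{l,l'-1}+f_{ll'},\qquad c_{l,J}=\mathsf m_l .$$
Each test involves at most three bits. Together they say that the symmetric array $f$ has row sums $\mathsf m_l$. Such an array exists if and only if the equation holds. We also give each bit its own test, which always passes.

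The visible bits, shares and auxiliary bits are the $d$ *coordinates*. Each block has at most $m^2$ tests, and we pad with empty tests to exactly $m^2$. For a test $\tau$, let $S_\tau$ list its coordinates and the label shares of its block. Pad this list to length $t+3$ by repeating a label share. Each coordinate occurs at most $m^C$ times in these lists.

An *honest vector with label $b$* is an $x\in\{\pm1\}^d$ drawn as follows. Start from an accepting assignment with label $b$ in each block. Choose the shares uniformly subject to their sums. Then, independently for each equation, choose $f$ uniformly subject to its row sums.

The data for coordinate $i$ will be $N$ Bernoulli trials with mean $\frac12+\delta_ix_i$. Here $\delta_i=\delta$ for visible coordinates, and $\delta_i=\rho\delta$ otherwise.

**Lemma 3.** *Up to total variation $3/m$, the data of an honest vector can be simulated in polynomial time from the visible counts and the exact values of at most $t$ visible bits per block. The positions of these bits are chosen independently of $x$ and of the visible counts. The simulator uses no other information about the assignments or the label.*

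**The function:** Let $F_\tau$ be the multilinear polynomial that is one on sign patterns failing $\tau$ and zero on the others. For $x\in[-B,B]^d$, define
$$u_\tau(x)=F_\tau(x)^2+\sum_{i\in\tau}(x_i^2-1)^2,\qquad u(x)=\frac1K\sum_\tau u_\tau(x).$$
Fix two twice continuously differentiable, rational, piecewise polynomial functions:

- $\chi:\mathbb R\to[-1,1]$, equal to the sign function outside $(-\frac12,\frac12)$;
- $\omega:\mathbb R\to[0,1]$, equal to one on $(-\infty,0]$ and zero on $[10^{-4},\infty)$.

Let $v_j(x)$ be the product of $\chi(x_i)$ over the label shares of block $j$, and put
$$v(x)=\frac1K\sum_jv_j(x),\qquad g(x)=\omega(u(x))\,\chi(v(x)).$$
An honest vector with label $b$ has $g(x)=(-1)^b$. The factor $\omega(u)$ makes $g$ vanish far from such vectors, and $u$ can be estimated because it has degree at most six.

**Lemma 4.** *The following hold uniformly over $x\in[-B,B]^d$.*

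*(a) Consider a function $K^{-1}\sum_\tau p_\tau(x_{S_\tau})$, where each $p_\tau$ is a polynomial of degree at most six with coefficients bounded by $m^C$. It has a polynomial-time unbiased estimator with variance at most $m^{C}/K$.*

*(b) If the circuit is decodable, some estimator satisfies $\mathbb E|\widehat g-g(x)|\le m^C/\sqrt K$.*

Lemmas 3 and 4 are proved in Appendices B.2 and B.3.

### 3.3 From a smooth function to an MDP

**Writing $g$ with maxima and averages:** Suppose that $f$ has Hessian of norm at most $2\Lambda$ on a box. For $e$ in the box, let
$$\mathcal T_ef(y)=f(e)+\langle\nabla f(e),y-e\rangle-\Lambda\|y-e\|_2^2 .$$
By Taylor's theorem,
$$0\le f(y)-\mathcal T_ef(y)\le2\Lambda\|y-e\|_2^2 .\tag{4}$$

We use (4) twice. First apply it to $\psi(u,v)=\omega(u)\chi(v)$, with a universal constant $\Lambda_1$. As $a$ ranges over a sufficiently fine grid in $[0,m^C]\times[-1,1]$, the maximum of $\mathcal T_a\psi(u(x),v(x))$ is within $1/(2H)$ of $g(x)$.

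For a test $\tau$ in block $j$, let $\phi_\tau=(m^2u_\tau,v_j)$. This is a function of $x_{S_\tau}$, and $(u,v)=\operatorname{avg}_\tau\phi_\tau$. Hence $\mathcal T_a\psi(u,v)=\operatorname{avg}_{\tau,\tau'}f_{a\tau\tau'}$, where
$$f_{a\tau\tau'}=\psi(a)+\langle\nabla\psi(a),\phi_\tau-a\rangle-\Lambda_1\langle\phi_\tau-a,\phi_{\tau'}-a\rangle .$$

Next regard $f_{a\tau\tau'}$ as a function of $2t+6$ free variables $y_l\in[-B,B]$. Its value and first two derivatives are bounded by $m^C$. Apply (4) with a common $\Lambda_2\le m^C$ and a grid of points $e$ giving error at most $1/(2H)$. The function
$$A_{a\tau\tau'e}(y)=\mathcal T_ef_{a\tau\tau'}(y)+\Lambda_2\|y\|_2^2+\Gamma\sum_ly_l=\beta_0+\sum_l\beta_ly_l$$
is affine. We can choose common integers $\Gamma,\Theta\le m^C$ so that $\beta_l\ge0$ for $l\ge1$, and $|\beta_0|+B\sum_{l\ge1}\beta_l\le\Theta$. Define
$$G(x)=\max_a\ \operatorname{avg}_{\tau,\tau'}\ \max_eA_{a\tau\tau'e}(x_{S_\tau},x_{S_{\tau'}}),\qquad q(x)=2\operatorname{avg}_\tau\sum_{i\in S_\tau}(\Lambda_2x_i^2+\Gamma x_i).$$
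On $[-B,B]^d$ we then have
$$|G-g-q|\le1/H\quad\text{and}\quad|G|\le\Theta .\tag{5}$$
Lemma 4(a) supplies an estimator $\widehat q$. By repeating points, let both grids have size $2^\ell$, where $\ell=O_k(\log m)$.

**The MDP:** Put $\lambda=\rho\delta/\Theta$. The MDP $\mathcal P_x$ has discount factor $1-1/H$ and cycles through $T=2\ell+2$ layers.

1. From a root $o$, a sequence of $\ell$ binary actions selects $a$ in a binary tree. The last action leads to the state $(a,\tau,\tau')$, with $(\tau,\tau')$ uniformly random.
2. A second tree of depth $\ell$ selects $e$. Its last action pays $\gamma^2\lambda\beta_0$. For each $l$, it moves with probability $\lambda\beta_l/\delta_i$ to the *coordinate state* $i$, where $i$ is the $l$-th entry of $(S_\tau,S_{\tau'})$. These probabilities sum to at most one, and the remainder goes to an idle state.
3. Coordinate state $i$ moves to $\oplus$ with probability $\frac12+\delta_ix_i$, and to $\ominus$ otherwise. The idle state moves to $\odot$.
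4. The states $\oplus,\ominus,\odot$ pay $\frac12,-\frac12,0$, respectively, and return to $o$.

Steps 3 and 4 describe the first action. In these two layers, the second action pays $-1$ and returns to $o$. All other rewards are zero. Only the *coordinate rows*, meaning the first actions at coordinate states, depend on $x$. The construction takes polynomial time, and $D\le m^{O_k(1)}$.

**Its values:** For the moment, ignore the second actions of the last two layers. The return time to $o$ is then deterministic, so it suffices to maximize the discounted reward until that return. This one-cycle value is $\gamma\delta_ix_i$ at coordinate state $i$. It is $\gamma^2\lambda A_{a\tau\tau'e}$ for the last action in step 2, and $\gamma^{T-1}\lambda G(x)$ at the root. Therefore
$$V^\star(o)=\Omega\,G(x),\qquad\Omega=\frac{\lambda\gamma^{T-1}}{1-\gamma^T},\qquad\frac H{m^C}\le\sqrt N\,\Omega\le H .\tag{6}$$

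Within the trees, rewards and one-cycle values are at most $\lambda\Theta=\rho\delta$ in absolute value. Also $(1-\gamma^j)|V^\star(o)|\le\rho\delta$ for $j\le T$. Put $\Delta=\delta+\max_i|\delta_ix_i|\le\frac18$. It follows that
$$|\theta^\star(z)-r(z)-\Omega G(x)|\le\Delta\quad\text{for every pair }z.\tag{7}$$
The ignored actions have value $-1+\gamma V^\star(o)$. They satisfy (7) and are strictly suboptimal, so these values solve the full Bellman equation.

Similarly, $|V^\star(s)-V^\star(o)|\le\Delta$ outside the last layer, and $\|\theta^\star\|_{\rm span}\le2$. Hence $\sigma_z\le\Delta$ outside the coordinate rows, while coordinate row $i$ has variance $\frac14-\delta_i^2x_i^2$.

**Verification of (2):** Let $\|x\|_\infty\le1$. The $\chi^2$ bound preceding (3) gives $\mathcal P_x\in\mathcal B_1(\mathcal P_0)$. The variances above give $\sigma(\mathcal P_0)=\frac12$ and $\nu\ge\frac14$.

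A row of $U^\pi$ has total mass $H$, so the non-coordinate rows contribute at most $2H\delta$ to $\nu$. At most one coordinate state is visited before reaching $o$, which contributes at most $\frac12$. Each later cycle visits a given coordinate with probability at most $m^C/K$, under any policy. The resulting occupancy vector has Euclidean norm at most $Hm^C/\sqrt K$. Thus $\nu\le\frac12+m^C/\sqrt H\le1$.

### 3.4 Completing the proof

**Lemma 5.** *The cube constructed from any labeled circuit has the following properties.*

*(a) If the circuit is decodable, then $\mathfrak R_N(\mathcal P_0;\kappa)\le10\kappa$ for $1\le\kappa\le m$.*

*(b) A polynomial-time rule turns the data and any estimate $\widehat\theta$ into a bit $\widehat b$ such that, for every honest $x$ with label $b$,*
$$\mathbb P(\widehat b\ne b)\le\mathbb P\big(\sqrt N\|\widehat\theta-\theta^\star(\mathcal P_x)\|_\infty\ge3H^{1-\varepsilon}\big)+1/m .$$

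*Proof.* (a) Let $\mathcal P'\in\mathcal B_\kappa(\mathcal P_0)$. Define $x_i$ so that coordinate row $i$ of $\mathcal P'$ puts mass $\frac12+\delta_ix_i$ on $\oplus$. Then $|\delta_ix_i|\le\kappa/\sqrt N$, so $x\in[-B,B]^d$ and $\Delta\le2\kappa/\sqrt N$. The indicators of $\oplus$ are exactly the data of Section 3.2.

Let $V$ be the optimal value function of $\mathcal P_x$. On non-coordinate rows, $\mathcal P_x$ agrees with $\mathcal P_0$, and inequality (9) of Appendix A gives
$$|(P'_z-P_{x,z})V|\le6\kappa^2/N.$$
A coordinate row of $\mathcal P'$ puts mass at most $\kappa^2/N$ outside $\{\oplus,\ominus\}$, so the same bound holds there. By inequality (8),
$$\|\theta^\star(\mathcal P')-\theta^\star(\mathcal P_x)\|_\infty\le6H\kappa^2/N\le6\kappa/\sqrt N .$$
Take $\widehat\theta=r+\Omega(\widehat g+\widehat q)$. By (5)–(7) and Lemma 4, its normalized risk is at most
$$6\kappa+2\kappa+H\big(1/H+m^C/\sqrt K\big)\le10\kappa .$$

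(b) Fix a pair $z$ at the root, and let $(-1)^{\widehat b}$ be the sign of $\widehat\theta(z)/\Omega-\widehat q$. For honest $x$, (5)–(7) give
$$|\theta^\star(z)/\Omega-q(x)-(-1)^b|\le\tfrac18.$$
By Chebyshev's inequality, $|\widehat q-q|\le\frac18$ except with probability $1/m$. On this event, the rule is correct whenever the estimation error is below $\Omega/2$. By (6), $\sqrt N\Omega/2\ge3H^{1-\varepsilon}$ for large $k$. ∎

Apply the construction to the circuit of Lemma 1, with $n$ large enough that $t\le n/2$ and $K2^{-n/2}\le1/m$. Theorem 1(a) follows from Lemma 5(a), with $\eta=1/k$.

For Theorem 1(b), draw the visible vectors of the blocks independently from $\mu_b$ and extend them to an honest $x$. By Lemma 3 and confusability, the data laws for $b=0$ and $b=1$ are within $6/m+K2^{-n/2}\le7/m$. Every rule therefore errs with average probability at least $\frac12-\frac4m$. By Lemma 5(b), some honest $x$ has large error with probability at least $\frac12-\frac5m\ge\frac25$. ∎

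## 4 Proof of Theorem 2

Clearly (ii) implies (i).

### 4.1 Proof that (iii) implies (ii)

**Lemma 6.** *In polynomial space one can compute $\mathfrak R_N(\mathcal P;1)$ to within $1/N$, and evaluate an estimator with $\mathfrak R_N(\widehat\theta,\mathcal P)\le\mathfrak R_N(\mathcal P;1)+1/(2N)$.*

Appendix C proves this lemma. If BPP = PSPACE, each output bit of the estimator can be computed in randomized polynomial time. Amplify until the total failure probability is at most $1/(4HN^2)$, and clip the output to $[-H,H]^D$. This gives (ii).

### 4.2 Proof that (i) implies (iii)

Let $\mathsf L\in\mathrm{PSPACE}$, and let $w$ be long. We use the estimator twice. Each time we apply Section 3 with $\varepsilon/2$, taking $N$ to be a fixed power of $H$ above $(DH)^c$ and $H^3$.

Say that the estimator *fails* if its normalized error is at least $3H^{1-\varepsilon/2}$. For a decodable circuit, (i) and Lemma 5(a) bound its normalized risk by $11\kappa_c^2H^{1-\varepsilon}$. It then fails with probability at most $0.1$ at every $\mathcal P_x$.

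**Step 1: Reduction to satisfiability.** Build the cube of Theorem 1, and suppose that the reduction succeeds. If $w\notin\mathsf L$, the failure probability is at most $0.1$ for every $x\in\{\pm1\}^d$. If $w\in\mathsf L$, it is at least $0.4$ for some $x$.

Given $x$, we can sample the data to accuracy $0.01$, run the estimator, solve $\mathcal P_x$ and detect failure, all in polynomial time. Fix independent random strings for $100(d+10)$ such trials. Let $\Xi_1(x)$ be the circuit that accepts when at least a quarter of them fail. Hoeffding's inequality and a union bound over $x$ show that, with probability at least $0.99$ overall, $\Xi_1$ is satisfiable if and only if $w\in\mathsf L$.

Since PSPACE is closed under complement, the same procedure gives a circuit $\Xi_0$ for the complement of $\mathsf L$.

**Step 2: Finding the satisfiable circuit.** Form the labeled circuit with no visible inputs that accepts label $b$ and hidden input $y$ when $\Xi_b(y)=1$. With probability at least $0.98$, the only label it can accept is $b^\star=\mathbf 1\{w\in\mathsf L\}$. It is then decodable, by the constant function $b^\star$.

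Build the cube for this circuit. On data from an honest vector, the rule of Lemma 5(b) returns $b^\star$ with probability at least $0.9-1/m$. Since there are no visible bits, Lemma 3 simulates these data without knowing a satisfying assignment. Running the estimator and the rule on the simulated data decides $\mathsf L$ with probability above $2/3$. Hence $\mathsf L\in\mathrm{BPP}$. ∎

## 5 Discussion

With one action, a variance formula describes the local difficulty of value estimation. With two actions, improving on the crude bounds of Proposition 1 by any power of the horizon is PSPACE-complete. Unless the corresponding complexity classes collapse, an explicit and efficient instance-optimal theory must restrict the instances, as [KXWJ21] does, or use a weaker benchmark.

The construction has several limits. It uses the same number of samples at every pair, and we do not know whether hardness persists under adaptive allocation. The MDP depends on $N$, so the result does not address a fixed MDP as $N\to\infty$. It concerns values rather than near-optimal policies. Finally, the reduction is randomized through the code of Lemma 2, and an explicit code would make it deterministic.

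## A Proof of Proposition 1

For MDPs with the same rewards and discount factor, the optimal values satisfy $\theta'-\theta=\gamma(P'-P)V+\gamma P'(V'-V)$. Since $\|V'-V\|_\infty\le\|\theta'-\theta\|_\infty$,
$$\tfrac14\max_z|(P'_z-P_z)V|\le\|\theta'-\theta\|_\infty\le H\max_z|(P'_z-P_z)V| .\tag{8}$$
Also, $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$. Applying this identity to $V-pV$ gives
$$|(p'-p)V|\le2h(p,p')\sqrt{\mathrm{Var}_p(V)}+h(p,p')^2\|V\|_{\rm span}.\tag{9}$$
These inequalities give the upper bound, using the constant estimator $\theta^\star(\mathcal P)$.

For the lower bound, choose $z$ with $\sigma_z=\sigma(\mathcal P)$, and multiply $P_z$ by $1+(V-P_zV)/(2\sigma_z\sqrt N)$. The result is a probability vector at $\chi^2$-divergence $1/(4N)$. The new MDP lies in $\mathcal B_1(\mathcal P)$, and the two data laws are within $\frac12$ in total variation. By (8), $\|\theta'-\theta\|_\infty\ge\sigma_z/(8\sqrt N)$. Le Cam's bound $\frac12\|\theta'-\theta\|_\infty(1-\mathrm{TV})$ completes the proof. ∎

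## B Auxiliary lemmas for Theorem 1

### B.1 Proof of Lemma 2

Let $\Pi(\cdot\mid Y)$ be the posterior under the uniform prior on $\mathbb F_2^L$. By the symmetry $Y_i\mapsto N-Y_i$, the joint law of $(\Pi(\xi+e\mid Y))_e$ does not depend on the true word $\xi$.

The variable $I=-\log_2\Pi(\xi\mid Y)$ is a sum of $L$ independent copies of $\iota=\log_2(1+e^{-Z})$, where
$$Z=(2Y_1-N)\log\frac{1+2\delta}{1-2\delta},\qquad Y_1\sim\mathrm{Bin}(N,\tfrac12+\delta).$$
As $N\to\infty$, $Z$ converges in law to $\mathcal N(\frac12,1)$, with uniformly sub-Gaussian tails. The limit of $\mathbb E\iota$ is the conditional entropy of a bit observed in Gaussian noise. For large $N$, therefore, $\mathbb E\iota$ is bounded away from zero and one, the variance is bounded below, and the third moment is bounded.

Let $\Phi$ be the normal distribution function. Compute an integer $L_0$ within one of $L\,\mathbb E\iota+\Phi^{-1}(p)\sqrt{L\operatorname{Var}\iota}$. By the Berry–Esseen theorem, both
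$$p_1=\mathbb P(I\le L_0-2n)\quad\text{and}\quad p_2=\mathbb P(I<L_0+10n)$$
are within $Cn/\sqrt L$ of $p$. Choose $L\le\mathrm{poly}(n)$ so that this error is at most $\zeta/4$ and $2n\le L_0\le L-3n$. We may assume $2^{-n}\le\zeta/4$.

Draw a uniformly random affine map $\mathbf A:\mathbb F_2^L\to\mathbb F_2^{L_0+2n}$, and let $\mathcal C_y=\mathbf A^{-1}(0^{L_0},y)$. The map is onto except with probability $2^{-n}$.

*Part (a).* List the words of posterior probability at least $2^{2n-L_0}$. There are at most $2^{L_0-2n}$ of them. If exactly one is a codeword, output its message, and otherwise output $\perp$.

A word $\xi+e$ is a codeword exactly when the first $L_0$ linear forms of $\mathbf A$ vanish at $e$. By symmetry, the probability that an incorrect codeword is listed depends only on these forms. Its mean is at most $2^{-2n}$, so it is at most $2^{-n}$ except for a $2^{-n}$ fraction of maps. When no incorrect codeword is listed, the output is $y$ if $I\le L_0-2n$, and $\perp$ otherwise. The distance from $\mathrm{Er}_p(y)$ is thus at most $2^{-n}+|p_1-p|\le\zeta$.

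*Part (b).* Let $\mathcal D$ be the law of $Y$ under the uniform prior. If $\mathbf A$ is onto, the law of $Y$ for message $y$ is
$$\mathcal D_y(Y)=2^{L_0+2n}\,\mathcal D(Y)\sum_{\xi\in\mathcal C_y}\Pi(\xi\mid Y).$$
For any $\mathbf A$, define $\mathcal D'_y$ by the same formula, keeping only terms with $\Pi(\xi\mid Y)\le2^{-L_0-10n}$. Its expectation $\mathcal D'$ over $\mathbf A$ does not depend on $y$, and has mass $1-p_2$.

The events $\{\xi\in\mathcal C_y\}$ are pairwise independent. Hence $\mathcal D'_y(Y)/\mathcal D(Y)$ has variance at most $2^{-8n}$, and $\mathbb E\|\mathcal D'_y-\mathcal D'\|_1\le2^{-4n}$. By Markov's inequality and a union bound, $\|\mathcal D'_y-\mathcal D'\|_1\le2^{-n}$ for all $y$, except with probability $2^{-n}$.

Let $\mathrm{Sim}(\perp)$ be proportional to $\mathcal D'$, and $\mathrm{Sim}(y)$ to $\mathcal D_y-\mathcal D'_y$. The resulting $\ell_1$ error is at most $2\cdot2^{-n}+2|p_2-p|\le\zeta$. ∎

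### B.2 Proof of Lemma 3

By (3), the two possible laws of a non-visible count are within $\rho$. They can therefore be written as $(1-\rho)\mathcal D_0+\rho\mathcal D_\pm$. Thus each non-visible coordinate *leaks* independently with probability $\rho$, and only leaked values are needed to generate these counts.

Consider the shares of a block together with the auxiliary bits of all equations involving it. There are at most $m^2$ such coordinates. The probability that $t/2=3k+1$ of them leak, for some block, is at most $K(m^2\rho)^{3k+1}\le2/m$. Condition on a leak pattern for which this does not happen.

Each auxiliary bit is a function of one row of its array $f$. For any set $S$ of rows, those rows are uniform subject to symmetry, zero diagonal and their own row sums. Indeed, once they are fixed, the residual row sums outside $S$ add to zero. The number of completions is then the same for every choice.

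The leaked auxiliary bits can therefore be sampled, by linear algebra, from one monomial per leak. These monomials and the leaked shares involve fewer than $t$ shares or visible bits from each block. Fewer than $t$ shares of a wire are independent uniform bits, whatever its value. So the simulator needs only the visible bits involved.

Finally, order the trials uniformly given their counts. Sampling with finite precision adds at most $1/m$ to the error. ∎

### B.3 Proof of Lemma 4

*Part (a).* Split the trials of each coordinate into six batches. This gives six independent unbiased estimates of $x_i$, each with second moment at most
$$B^2+\frac1{4\lfloor N/6\rfloor\rho^2\delta^2}\le m^C.$$
In every monomial, replace the $l$-th factor by its estimate from batch $l$. The resulting estimate of $p_\tau$ is unbiased, with variance at most $m^C$. There are $m^2K$ terms, and each shares coordinates with at most $m^C$ others. The variance bound follows.

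*Part (b).* Apply the decoder to the visible counts of each block, and let $\widehat b$ be the majority answer. Put $\widehat g=(-1)^{\widehat b}\omega(\widehat u)$, with $\widehat u$ from part (a). If $u(x)\ge10^{-4}$, then $g(x)=0$ and $|\widehat g|\le C|\widehat u-u|$, which suffices.

Suppose that $u(x)<10^{-4}$, and let $\bar x$ be a nearest sign vector. We have $(x_i-\bar x_i)^2\le(x_i^2-1)^2$. If $u_\tau<0.01$, the coordinates of $\tau$ are within $0.1$ of their signs. Multilinearity then gives $|F_\tau(x)-F_\tau(\bar x)|<0.2$. Since $|F_\tau(x)|<0.1$, the vector $\bar x$ passes $\tau$.

Consequently, fewer than $K/100$ edge equations fail at $\bar x$. A set of at most half the vertices of a hypercube has at least as many boundary edges as vertices. So all but $K/100$ blocks have a common label $b$ in $\bar x$. Also, all but $K/100$ blocks have total penalty $\sum_\tau u_\tau$ below $0.01$.

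At least $98\%$ of the blocks have both properties. In each such block, $v_j=(-1)^b$ and the visible signs lie in $\mathcal X_b$. Its visible vector is within Euclidean distance $0.1$ of those signs.

The first fact gives $(-1)^bv\ge0.96$, and hence $g(x)=(-1)^b\omega(u)$. The other two, with (3), show that each such block is decoded correctly with probability at least $0.85$. Blocks are independent, so Hoeffding's inequality gives $\mathbb P(\widehat b\ne b)\le e^{-K/5}$. Therefore
$$\mathbb E|\widehat g-g|\le C\,\mathbb E|\widehat u-u|+2e^{-K/5}\le m^C/\sqrt K .\qquad∎$$

## C Auxiliary lemma for Theorem 2

We prove Lemma 6. Risks in this appendix are unnormalized, and estimates lie in $[-H,H]^D$.

**Discretization:** Let $\zeta=(100DHN)^{-3}$. Moving every row by $\zeta$ in total variation changes any risk by at most $2H^2\zeta+2HND\zeta$.

Let $\mathcal N$ consist of the kernels with entries in $2^{-J}\mathbb Z$ whose rows pass the test $Nh(P'_z,P_z)^2\le1+\zeta/2$, evaluated to accuracy $\zeta/4$. For a polynomially large $J$, every member of $\mathcal B_1(\mathcal P)$ is within $\zeta$ of $\mathcal N$. Conversely, mixing a member of $\mathcal N$ with $P$, with weight $\zeta$ on $P$, puts it in $\mathcal B_1(\mathcal P)$ by convexity of $h^2$.

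Round targets and estimates to the grid $2^{-J}\mathbb Z^D$. Together, these changes alter worst-case risks by at most $1/(100N^2)$. Let $v^\star$ be the minimax risk of the resulting finite problem.

**Solving the finite problem:** Put $\beta=1/(100HN^2)$. Let $\widehat\theta_j$ be the Bayes rule, with lexicographic tie-breaking, for the weights
$$\prod_{i<j}\Big(1+\frac{\beta}{2H}\,\mathrm{risk}(\mathcal Q,\widehat\theta_i)\Big),\qquad\mathcal Q\in\mathcal N .$$
Every Bayes risk is at most $v^\star$. After $R$ rounds, the total weight is therefore at most $|\mathcal N|\exp(\beta Rv^\star/2H)$. Comparing with the weight of one $\mathcal Q$, and using $\log(1+y)\ge y-y^2$ for $y\ge0$, gives
$$\max_{\mathcal Q}\frac1R\sum_{j\le R}\mathrm{risk}(\mathcal Q,\widehat\theta_j)\le v^\star+2H\beta+\frac{2H\log|\mathcal N|}{\beta R}.$$
Take a polynomially large $R\ge\beta^{-2}\log|\mathcal N|$. By convexity, the average of the $\widehat\theta_j$ has the required risk. Its maximal risk over $\mathcal N$ approximates the minimax risk to the required accuracy.

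**Space:** All estimates, risks and weights are rationals of polynomial length. A value of $\widehat\theta_j$ is computed by looping over grid points, members of $\mathcal N$ and data sets, with recursive calls to earlier rules. Each of these objects has a polynomial-length description, and the recursion has depth at most $R$. Recomputing values when needed therefore uses polynomial space. ∎
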